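# Data or Gram matrices: nearly optimal communication for sparse precision matrix estimation on every network

Claude

*Autonomous unpublished manuscript*

## Abstract

A precision matrix is usually estimated from one of two summaries of $k$ observations in dimension $p$: the data matrix, with $kp$ entries, or the Gram matrix, with $p^2$ entries. Both can be much larger than a sparse answer. We ask whether anything smaller suffices when the observations are spread over a network whose links charge a price per bit. For Gaussian models with bounded spectrum and degree at most $d$, we determine the minimax Frobenius risk as a function of the expected communication budget, up to logarithmic factors in the risk and in the budget. The network, the prices, the local sample sizes, the degree and the number of rounds are arbitrary. The estimate is produced at a node chosen by the protocol. It is nearly optimal to send the smaller of the two summaries once along a tree and to solve the $\ell_1$-penalized D-trace problem at the root. We obtain the corresponding threshold for graph recovery when the minimum edge strength is at most $1/d$. The lower bounds follow from a general theorem that converts an information inequality for one message into a bound for every network.

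## 1. Introduction

Sparse precision matrices describe conditional independence in high-dimensional data. The observations needed to estimate them are often held at many sites, each with too few to work alone. It then matters how much of the data has to be moved, and where.

Consider independent observations from $\mathcal N(0,\Theta^{-1})$, where $\Theta$ belongs to the class $\mathcal C(d,\kappa)$ of symmetric $p\times p$ matrices with eigenvalues in $[1/\kappa,\kappa]$ and at most $d$ nonzero off-diagonal entries per row. Throughout, $1\le d<p$ and $\kappa\ge2$. Given a sample covariance matrix $\widehat\Sigma$, the penalized D-trace estimator (Zhang and Zou, 2014; Liu and Luo, 2015) solves

$$\min_{\Omega=\Omega^T}\Big\{\tfrac12\operatorname{tr}(\Omega\widehat\Sigma\Omega)-\operatorname{tr}\Omega+\lambda\sum_{i\ne j}|\Omega_{ij}|\Big\}.\tag{1}$$

Li, Jiang and Sun (2021) solve (1) in very high dimension by two reductions. They replace $\widehat\Sigma$ by a thin factor, so that $k$ observations occupy about

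$$\varphi(k)=p\min\{k,p\}\tag{2}$$

numbers, and they use a few rounds of sieving to confine the computation to a small set of entries. The second reduction exploits sparsity, but the first does not. This raises the question of whether an adaptive procedure can also reduce the summary of the data to roughly the size $pd$ of the answer. Communication gives the question a precise meaning.

Lower bounds for distributed estimation have mostly been proved for a shared blackboard or a single fusion center (Zhang et al., 2013; Shamir, 2014; Braverman et al., 2016; Barnes et al., 2020; Acharya et al., 2023). The closest result is that of Dagan and Shamir (2018). They show that identifying one Gaussian pair with a sufficiently small correlation $\beta$ takes $\widetilde\Omega(p^2/(n\beta^2))$ bits when every machine holds $n\ge Cp^6$ observations. They note that sending raw data is cheaper when $n\ll p$, and leave the characterization of the other regimes open. Garg et al. (2026) prove related memory bounds for sparse principal components, and Tan and Han (2026) treat sparse covariance estimation when the variables are split between machines. On the algorithmic side, Arroyo and Hou (2016) combine selected entries of local precision estimates.

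For general networks, Xu and Raginsky (2017) give cut-based bounds for function computation. Chattopadhyay et al. (2014) and Chattopadhyay and Rudra (2015) use metric embeddings to bound the cost of computing Boolean functions. Estimation has an additional difficulty: a protocol may ignore most of the observations, so there need not be any particular cut that it must cross.

Our answer is expressed through a network design problem. Let $G=(V,\mathcal E)$ be a connected graph with $M$ nodes, in which a bit on link $e$ costs $w_e>0$. Node $v$ holds $n_v\ge0$ observations, and $N=\sum_vn_v\ge1$. A *plan of size $m$* consists of a rooted subtree of $G$ and $m$ observations held by its nodes. If $k_e$ of them cross $e$ on their way to the root, the plan costs $\sum_ew_e\varphi(k_e)$. Define

$$W(m)=\text{the least cost of a plan of size }m,\qquad m(b)=\max\{m:W(m)\le b\},\tag{3}$$

with $W(N+1)=\infty$. This is a buy-at-bulk cost (Awerbuch and Azar, 1997; Goel and Estrin, 2005). In that literature the concave cost of a link is an assumption. Here we prove that it is forced.

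The contributions are as follows.

1. Up to logarithmic factors in risk and budget, the minimax squared Frobenius risk over $\mathcal C(d,\kappa)$ with expected cost $b$ is
$$p\min\{1,\ d/m(b)\}$$
on every network, when the protocol may choose its output node (Theorem 6). For $\beta\le1/d$, recovering all edges of strength at least $\beta$ requires and is achieved by $m(b)\approx\beta^{-2}$, in the same sense. The effective sample size $m(b)$ does not depend on $d$. Thus neither sparsity nor interaction makes observations cheaper to collect, beyond logarithmic factors.

2. We prove a lower bound for any statistical model in which a single message obeys an information inequality with a concave profile $\varphi$ (Theorem 5). It rests on a decomposition of the network adapted to the protocol, and on a data processing inequality that can be applied through many nested levels.

3. In the same sense, we characterize the achievable vectors of expected link loads, compute the rates on stars and grids, and treat bounded sparse Gaussian means on every network.

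Section 2 specifies the model and collects the tools. Section 3 proves the general lower bound, and Section 4 treats precision matrices. Section 5 gives further consequences, and Section 6 concludes.

**Notation.** We put $\ell=\log(2MNp)$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. We write $H$ for entropy in nats, $\mathrm{TV}$ for total variation distance, and $P^Y$ for the law of $Y$ when the data are drawn from $P$. The links with exactly one end in $U\subseteq V$ form $\partial U$, and $\tau(\partial U)=\sum_{e\in\partial U}\tau_e$. Constants $c,C>0$ may change from line to line. They are absolute unless a dependence is stated.

## 2. Preliminaries

In this section, we define protocols, prove two elementary lemmas, and state the published results that we use.

A *protocol* has a common random seed $\omega$, independent of the data, and any finite number of rounds. In each round, every node sends a binary string to each neighbor. The string is a measurable function of $\omega$, the node's observations, and the strings it received earlier. It belongs to a finite prefix-free set determined by $\omega$, the round, the direction, and the earlier strings on that link. This set may consist of the empty string alone. The convention prevents silence from carrying free information.

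At the end, a node $o$, which may depend on $\omega$, announces an output $Y$. The *load* of a link is the expected number of bits sent over it. The *cost* is the sum of the loads weighted by the prices. A protocol has cost at most $b$ on a class if this holds for every distribution in the class. Local computation is unrestricted.

For lower bounds we take $Y$ finite-valued and regard it as a last message on an extra link from $o$ to an outside observer. Let $Z_U$ list all strings on the links in $\partial U$, together with $Y$ if $o\in U$. Thus $Z_V=Y$. If $\omega$ is fixed and $\tau$ is the vector of loads, Kraft's inequality and the chain rule give

$$H(Z_U)\le\tau(\partial U)\qquad\text{whenever }o\notin U.\tag{4}$$

The next lemma is the usual rectangle property of protocols.

**Lemma 1.** *Fix $\omega$ and let the observations be independent. Let $U_1,\dots,U_r$ be disjoint sets of nodes, and let $\mathcal G$ be generated by $Z_{U_1},\dots,Z_{U_r}$ and the observations outside $\bigcup_jU_j$. If $F_j$ is a bounded function of the observations in $U_j$, then*
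$$\mathbb E\Big[\prod_jF_j\,\Big|\,\mathcal G\Big]=\prod_j\mathbb E[F_j\mid Z_{U_j}].$$
*Moreover, $Z_U$ is $\mathcal G$-measurable for every $U\supseteq\bigcup_jU_j$.*

**Proof.** Let $R_j(z)$ be the event that the nodes of $U_j$, when supplied with the incoming strings in $z$, produce the outgoing strings in $z$. It depends only on the observations in $U_j$. For compatible values $z_j$, induction on the rounds shows that $\{Z_{U_j}=z_j\text{ for all }j\}$ is the intersection of the events $R_j(z_j)$ with an event depending only on the outside observations. Given $\mathcal G$, the blocks are therefore independent, and block $j$ has its original law conditioned on $R_j(z_j)$. The case $r=1$ identifies this with its law given $Z_{U_j}=z_j$. Finally, every outside node can be simulated from $\mathcal G$. ∎

Until Section 4, $\varphi$ in (3) is any nondecreasing concave function on the nonnegative integers with $\varphi(0)=0<\varphi(1)$. Then $\varphi$ is subadditive and $W$ is nondecreasing. We put $\psi(k)=k/\varphi(k)$ for $k\ge1$.

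**Lemma 2.** *Suppose that $m$ observations are brought to one node by shipments, the $i$th of which carries $k_i$ observations along a path of total price $y_i$. Then $W(m)\le\sum_iy_i\varphi(k_i)$.*

**Proof.** The net flow $x$ satisfies $\sum_ew_e\varphi(|x_e|)\le\sum_iy_i\varphi(k_i)$ by subadditivity. If its support contains a cycle, push an integer amount of flow around that cycle. The cost is concave in this amount on the interval where no link reverses direction, and it is monotone if that interval is unbounded. Hence some link can be emptied without increasing the cost. Repetition gives a flow supported on a forest, which defines a plan. ∎

We use the following known results.

**(F1)** (Fakcharoenphol, Rao and Talwar, 2004.) For an $M$-point metric and $r_0>0$, there are random partitions $\mathcal P_0,\mathcal P_1,\dots$, each refining the next, whose parts at level $i$ have diameter at most $2^ir_0$, such that for all $u,v$,
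$$\sum_{i\ge0}2^ir_0\Pr(\mathcal P_i\text{ separates }u,v)\le C\log(2M)\operatorname{dist}(u,v).$$

**(F2)** (See Boucheron et al., 2013; Vershynin, 2018.) A $\sigma$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{\sigma^2/2}$. A standard Gaussian $k\times p$ matrix has norm above $\sqrt k+\sqrt p+t$ with probability at most $e^{-t^2/2}$. A sum of $k$ independent centered variables with subexponential norms at most $\sigma$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min\{t^2/(k\sigma^2),t/\sigma\})$.

**(F3)** (Tropp, 2012.) If $J_i$ are symmetric $p\times p$ matrices with $\|\sum_iJ_i^2\|\le v$ and $s_i$ are independent uniform signs, then $\Pr(\|\sum_is_iJ_i\|\ge t)\le2pe^{-t^2/(2v)}$.

**(F4)** (Raskutti, Wainwright and Yu, 2010.) If $X$ has $m$ independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-Ce^{-cm}$, for all $v\in\mathbb R^p$,
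$$\frac{\|Xv\|_2}{\sqrt m}\ge\frac14\|\Sigma^{1/2}v\|_2-9\sqrt{\frac{\max_i\Sigma_{ii}\,\log p}{m}}\,\|v\|_1.$$

## 3. A hierarchical reduction strategy

In this section, we reduce a protocol on an arbitrary network to messages about small blocks of observations. Fix $m\le N+1$ with $W=W(m)>0$, and put

$$h=\lceil\log_2m\rceil+2\le C\ell,\qquad k_0=4hm.$$

### 3.1 A decomposition adapted to the link loads

A family $\mathcal U$ of subsets of $V$ is *laminar* if any two members are nested or disjoint. Its *depth* is the largest number of members in a chain. When $V\in\mathcal U$, each observation is *owned* by the smallest member containing its node. Let $k(U)$ be the number of observations owned by $U$.

**Proposition 3.** *For every $\tau\in[0,\infty)^{\mathcal E}$ there is a laminar family $\mathcal U\ni V$ of depth at most $h$ such that $k(U)<k_0$ for all $U$, $k(U)\ge1$ for $U\ne V$, and*
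$$\sum_{U\in\mathcal U\setminus\{V\}}\psi(k(U))\,\tau(\partial U)\le C\ell^3m\Big(1+\frac{\langle w,\tau\rangle}{W}\Big).\tag{5}$$

**Proof.** If $m=N+1$, take $\mathcal U=\{V\}$. Otherwise $W<\infty$. Apply (F1) to the shortest-path metric of the prices, with $r_0=W/(2m\varphi(1))$. Keep levels $0,\dots,h-2$ and add $V$ as level $h-1$. This gives a tree of clusters. To a cluster $U$ at level $i\le h-2$ assign the length $y_U=2^{i+1}r_0$. By (F1), some realization satisfies

$$\sum_Uy_U\,\tau(\partial U)\le b':=C\ell\,(\langle w,\tau\rangle+W).\tag{6}$$

Every cluster at level $0$ holds fewer than $m$ observations. Otherwise, shipping $m$ of them separately to one of its nodes would cost at most $m\varphi(1)r_0=W/2$, contrary to Lemma 2.

Next, take any $m$ observations in a cluster $U^*$, and let $j_U$ count those in $U$. We claim that

$$\sum_{U\text{ strictly below }U^*}y_U\varphi(j_U)\ge W/2.\tag{7}$$

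If $U^*$ is the root, one term is at least $2^{h-1}r_0\varphi(1)\ge W$. Otherwise, choose a representative node in each cluster. Moving the observations to their level-$0$ representatives costs at most $W/2$. Moving them from the representative of $U$ to that of its parent costs at most $y_U\varphi(j_U)$. Lemma 2 gives (7).

We construct $\mathcal U$ as follows.

> **Algorithm 1.** Declare all observations active. While their number $n$ is at least $k_0$, perform a phase:
>
> 1. Put $\eta=16k_0b'/(Wn)$, and let $n_U$ count the active observations in cluster $U$.
> 2. Call $U$ *light* if $n_U<k_0$ and *heavy* otherwise. Call it *thin* if it is light, $n_U\ge1$ and $\tau(\partial U)\le\eta\varphi(n_U)$.
> 3. Add the maximal thin clusters to $\mathcal U$ and deactivate their observations.
>
> When $n<k_0$, add $V$ to $\mathcal U$ and stop.

We first show that each phase at least halves $n$. The root is heavy and all level-$0$ clusters are light. Hence every surviving observation lies in a light child of a heavy cluster. For each heavy cluster, group its light children greedily into bundles containing between $m$ and $m+k_0\le2k_0$ survivors, with fewer than $m$ survivors left over. There are at most $hn/k_0$ heavy clusters, so at most $mhn/k_0=n/4$ survivors are left over in total.

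Choose $m$ survivors from a bundle and apply (7) with $U^*$ the heavy parent. Each cluster that contributes to the sum is light and contains a survivor, so it is not thin. Thus $\tau(\partial U)\ge\eta\varphi(j_U)$, and these clusters contribute at least $\eta W/2$ to (6). Different bundles use different clusters. There are consequently at most $2b'/(\eta W)$ bundles, containing at most $4k_0b'/(\eta W)=n/4$ survivors. This proves the halving, and there are at most $C\ell$ phases.

A newly added cluster contains an active observation, so it is not contained in a cluster added earlier. It therefore owns exactly the $n_U<k_0$ observations that it deactivates. The clusters added in one phase are disjoint, and they contribute at most
$$\sum_U\psi(n_U)\,\eta\varphi(n_U)\le\eta n=16k_0b'/W$$
to (5). Summing over the phases proves (5). All members of $\mathcal U$ come from a tree with $h$ levels, which gives laminarity and the depth bound. ∎

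### 3.2 A nested data processing inequality

The next result is related to the distributed data processing inequality of Braverman et al. (2016). An inequality that loses a constant factor would lose a power of $m$ over $h$ levels. We avoid this by using the Kullback–Leibler divergence with expectation under the unperturbed law, which is exactly additive over disjoint sets.

**Proposition 4.** *Fix $\omega$, let the observations be independent under $P$, and let $\mathcal U\ni V$ be laminar of depth at most $h$. For each $U\in\mathcal U$, let $K_U$ be a function of the observations owned by $U$, with $\mathbb EK_U=1$ and $|K_U-1|\le1/(2h)$. Let $Q$ have density $\prod_UK_U$ with respect to $P$. Then*
$$\mathrm{KL}(P^Y\|Q^Y)\le2e^3h\sum_{U\in\mathcal U}\mathbb Eu_U^2,\qquad u_U=\mathbb E[K_U-1\mid Z_U],$$
*where all expectations are under $P$.*

**Proof.** The function $g(x)=x-1-\log x$ is convex and nonnegative. It satisfies $g(1+t)\le t^2$ for $|t|\le1/2$, and

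$$g(xy)=g(x)+g(y)+(x-1)(y-1).\tag{8}$$

Taking $x=1-hu$ in (8) and using $g(xy)\ge0$, we obtain

$$u(y-1)\le g(y)/h+hu^2\qquad\text{for }|u|\le1/(2h),\ y>0.\tag{9}$$

Define
$$\Lambda_U=\mathbb E\Big[\prod_{U'\in\mathcal U,\ U'\subseteq U}K_{U'}\,\Big|\,Z_U\Big],\qquad \mathcal D_U=\mathbb Eg(\Lambda_U).$$
Since $\mathbb E\Lambda_U=1$, we have $\mathcal D_U=-\mathbb E\log\Lambda_U$. In particular $\mathcal D_V=\mathrm{KL}(P^Y\|Q^Y)$.

Let $U_1,\dots,U_r$ be the maximal members strictly inside $U$, and put $S=\prod_j\Lambda_{U_j}$, with $S=1$ if $r=0$. The observations owned by $U$ lie outside these sets. Lemma 1 therefore gives $\mathbb ES=1$ and $\Lambda_U=\mathbb E[K_US\mid Z_U]$. It follows that
$$\mathbb Eg(S)=-\mathbb E\log S=\sum_j\mathcal D_{U_j}.$$

Write $\Lambda_U=(1+u_U)\widetilde S$. Then $\widetilde S$ is a conditional average of $S$ with weight $K_U/(1+u_U)\le1+2/h$. By Jensen's inequality and $g\ge0$,
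$$\mathbb Eg(\widetilde S)\le(1+2/h)\,\mathbb Eg(S).$$
Applying (8) and (9), we find
$$\mathcal D_U\le(1+1/h)\,\mathbb Eg(\widetilde S)+(1+h)\,\mathbb Eu_U^2\le e^{3/h}\sum_j\mathcal D_{U_j}+2h\,\mathbb Eu_U^2.$$
Iteration through at most $h$ levels proves the proposition. ∎

### 3.3 A lower bound for every network

**Theorem 5.** *Let $P$ and $P_\alpha$, $\alpha\in\mathcal A$, be laws of one observation, with $\mathcal A$ finite. Suppose that for each $1\le k\le k_0$ there are functions $K_{\alpha,k}$ of $k$ observations such that, under $P$:*

1. *$\mathbb EK_{\alpha,k}=1$ and $|K_{\alpha,k}-1|\le1/(100h)$;*
2. *$\mathrm{TV}(K_{\alpha,k}P^{\otimes k},P_\alpha^{\otimes k})\le\xi$;*
3. *every finite-valued random variable $Z$ defined jointly with these observations satisfies*
$$\frac1{|\mathcal A|}\sum_\alpha\mathbb E\big(\mathbb E[K_{\alpha,k}-1\mid Z]\big)^2\le\gamma\,\psi(k)\,H(Z).$$

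*Then every protocol with finite-valued output $Y$ and cost at most $W(m)$ under $P$ satisfies*
$$\frac1{|\mathcal A|}\sum_\alpha\mathrm{TV}(P^Y,P_\alpha^Y)\le\frac1{20}+N\xi+C\ell^2\sqrt{\gamma m}.$$

**Proof.** Fix $\omega$, let $\tau$ be the resulting loads under $P$, and take $\mathcal U$ from Proposition 3. This family does not depend on $\alpha$. Apply $K_{\alpha,k(U)}$ to the observations owned by $U$, with $K_{\alpha,0}=1$. The product of these functions is the density of a law $Q_\alpha$ with $\mathrm{TV}(Q_\alpha,P_\alpha^{\otimes N})\le N\xi$.

At most $h$ members of $\mathcal U$ contain $o$, and for them we use $|u_U|\le1/(100h)$. For the others we use the third assumption, (4) and (5). Proposition 4 gives
$$\frac1{|\mathcal A|}\sum_\alpha\mathrm{KL}(P^Y\|Q_\alpha^Y)\le\frac{2e^3}{10^4}+C\ell^4\gamma m\Big(1+\frac{\langle w,\tau\rangle}{W}\Big).$$
Apply Pinsker's inequality, noting that $\sqrt{e^3/10^4}<1/20$, and replace $Q_\alpha$ by $P_\alpha^{\otimes N}$. Finally, average over $\omega$, using convexity of total variation, concavity of the square root, and $\mathbb E_\omega\langle w,\tau\rangle\le W$. ∎

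## 4. Nearly optimal estimation of the precision matrix

In this section, $\varphi$ is given by (2), so that $\psi(k)=\max\{k,p\}/p^2$. Let $\mathcal R(b)$ be the infimum of $\sup_{\Theta\in\mathcal C(d,\kappa)}\mathbb E\|\widehat\Theta-\Theta\|_F^2$ over all protocols of cost at most $b$ on $\mathcal C(d,\kappa)$.

**Theorem 6.** *There are an absolute constant $c>0$ and a constant $C$ depending only on $\kappa$ such that the following holds for every network, every $1\le d<p$ and every $b\ge0$.*

*(a) The minimax risk satisfies*
$$\mathcal R(b)\ge\frac{c\,p}{\ell^5}\min\Big\{1,\frac d{m(b)}\Big\},\qquad \mathcal R(C\ell b)\le C\ell\,p\min\Big\{1,\frac d{m(b)}\Big\}.$$

*(b) Let $0<\beta\le1/d$, and restrict $\mathcal C(d,\kappa)$ to matrices whose nonzero off-diagonal entries are at least $\beta$ in absolute value. If $m(b)\ge C\ell\beta^{-2}$, a protocol of cost at most $C\ell b$ recovers the graph of $\Theta$ with probability at least $1-e^{-\ell}\ge3/4$. If $m(b)\le c\ell^{-5}\beta^{-2}$, every protocol of cost at most $b$ fails with probability at least $3/8$ for some $\Theta$.*

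*The protocols in both upper bounds are deterministic and send at most one message on each link.*

### 4.1 The lower bounds

Put $m=m(b)+1\le2m(b)$, so that $W(m)>b$, and define $h,k_0$ as in Section 3. Let $J_{ij}=e_ie_j^T+e_je_i^T$. Let $\mathcal A$ consist of the $p(p-1)$ triples $\alpha=(i,j,s)$ with $i<j$ and $s=\pm1$.

The following lemma verifies the assumptions of Theorem 5. Passing from subgaussian scores to a bound on a message is a known device (Barnes et al., 2020; Acharya et al., 2023). The factor $k+p$, which produces the profile (2), comes from the Lipschitz constant of the Gram map.

**Lemma 7.** *There is an absolute constant $c_0\in(0,1/64]$ with the following property. Let $\Theta$ have eigenvalues in $[1/2,2]$, and let $0<\rho\le\rho_0:=\sqrt{c_0/(m\ell^5)}$. Let $P$ and $P_\alpha$ be the centered Gaussian laws with precision matrices $\Theta$ and $\Theta+s\rho J_{ij}$. Every protocol with finite-valued output and cost at most $b$ under $P$ satisfies*
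$$\frac1{|\mathcal A|}\sum_\alpha\mathrm{TV}(P^Y,P_\alpha^Y)\le\frac14.$$

**Proof.** Let $X$ be the $k\times p$ data matrix, with $k\le k_0$, and put $F(t)=\log\det(\Theta+tJ_{ij})$. The likelihood ratio is
$$L_\alpha(X)=\exp\Big(-s\rho\,(X^TX)_{ij}+\tfrac k2\big(F(s\rho)-F(0)\big)\Big).$$
We have $|F''|\le32$ on $[-1/4,1/4]$ and $k\rho^2\le Cc_0/\ell^4$. Hence, for small $c_0$,
$$|\mathbb E\log L_\alpha|\le Ck\rho^2,\qquad \mathbb EL_\alpha^2=e^{k(F(s\rho)-F(0)/2-F(2s\rho)/2)}\le4.$$
Also, $\log L_\alpha-\mathbb E\log L_\alpha$ is a sum of $k$ independent centered terms with subexponential norms at most $C\rho$.

Let $a_0$ be a large absolute constant and put $R=\sqrt2(\sqrt k+\sqrt p+\sqrt{2a_0\ell})$. By (F2), if $c_0$ is small in terms of $a_0$, the event
$$\mathcal B_\alpha=\{\|X\|>R\}\cup\{|\log L_\alpha|>1/(400h)\}$$
has probability at most $3e^{-a_0\ell}$.

Let $\Pi$ be the Frobenius projection onto the convex set $\{\|X\|\le R\}$. Define $f_\alpha(X)$ by clipping $L_\alpha(\Pi X)-1$ to $[-1/(200h),1/(200h)]$, and put
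$$K_{\alpha,k}=1+f_\alpha-\mathbb Ef_\alpha.$$
The first assumption of Theorem 5 holds. Outside $\mathcal B_\alpha$ we have $f_\alpha=L_\alpha-1$. Since $\mathbb EL_\alpha=1$,
$$\tfrac12\mathbb E|K_{\alpha,k}-L_\alpha|\le\mathbb E|f_\alpha-L_\alpha+1|\le\mathbb E[(L_\alpha+2)\mathbf 1_{\mathcal B_\alpha}]\le4\sqrt3\,e^{-a_0\ell/2}.$$
Thus the second assumption holds, and we fix $a_0$ so that $N\xi\le1/10$.

The clipped exponential is $2$-Lipschitz and $\Pi$ is $1$-Lipschitz. On the range of $\Pi$, the map $X\mapsto X^TX$ is $2R$-Lipschitz in the Frobenius norm. Consequently
$$\sum_\alpha|f_\alpha(X)-f_\alpha(X')|^2\le16\rho^2R^2\|X-X'\|_F^2.$$
As $\|\Theta^{-1}\|\le2$, (F2) shows that the vector $\zeta=(K_{\alpha,k}-1)_\alpha$ satisfies $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a$, with $\sigma^2=32\rho^2R^2$.

For $\mu=\mathbb E[\zeta\mid Z=z]$, Jensen's inequality gives
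$$\langle a,\mu\rangle\le\tfrac12\sigma^2\|a\|_2^2-\log\Pr(Z=z).$$
Take $a=\mu/\sigma^2$ and average over $z$ to obtain $\mathbb E\|\mathbb E[\zeta\mid Z]\|_2^2\le2\sigma^2H(Z)$. Since $R^2\le C\ell\max\{k,p\}$ and $|\mathcal A|\ge p^2/2$, the third assumption holds with $\gamma=C\ell\rho^2$. Theorem 5 now gives the bound $3/20+C\sqrt{c_0}$, which is at most $1/4$ for small $c_0$. ∎

**Proof of the lower bounds in Theorem 6.** In (b), the assumption gives $\beta\le\rho_0$. Apply Lemma 7 with $\Theta=I$ and $\rho=\beta$. Some $I\pm\beta J_{ij}$ has an output law within total variation $1/4$ of that for $I$. These two matrices have different graphs, so one of the two error probabilities is at least $3/8$.

For (a), consider symmetric matrices $B$ with entries in $\{0,\pm1\}$, zero diagonal, and degree at most $d$. Give them the distribution $\pi(B)\propto z^{|B|}$, where $|B|$ counts edges and $z=d/(16p)$.

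Deleting a fixed edge is at most two-to-one and divides the weight by $z$. Hence each edge is present with probability at most $2z\le1/8$. Every vertex has expected degree at most $d/8$, and so has degree $d$ with probability at most $1/8$. Given the edges, the signs are independent and uniform, and the sum of the corresponding $J_{ij}^2$ is the diagonal matrix of degrees. By (F3), $\|B\|\le t:=\sqrt{2d\log(16p)}$ with probability at least $7/8$.

Call $(i,j)$ *open in $B$* if $B_{ij}=0$, both vertices have degree below $d$, and $\|B\|\le t$. Each pair is open with probability at least $1/2$. Put
$$\rho=\min\{\rho_0,\ 1/(2t+2)\}.$$
Then $\Theta_B=I+\rho B$ belongs to $\mathcal C(d,2)$ whenever $\|B\|\le t+1$. Write $P_B$ for the corresponding law.

Given an estimator, let $Y=\{(i,j):i<j,\ |\widehat\Theta_{ij}|>\rho/2\}$. Each misclassified pair contributes at least $\rho^2/4$ to the loss. For a fixed pair, the matrices $B$ in which it is open and the matrices $B\pm J_{ij}$ are all distinct. Therefore
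$$
\begin{aligned}
\sum_{\|B\|\le t+1}\pi(B)\,P_B\big((i,j)\text{ is misclassified}\big)
&\ge\sum_{B:\,(i,j)\text{ open}}\pi(B)\Big[P_B\big((i,j)\in Y\big)+z\sum_{s=\pm1}P_{B+sJ_{ij}}\big((i,j)\notin Y\big)\Big]\\
&\ge z\sum_{B:\,(i,j)\text{ open}}\pi(B)\sum_{s=\pm1}\Big[1-\mathrm{TV}\big(P_B^Y,P_{B+sJ_{ij}}^Y\big)\Big].
\end{aligned}
$$
Sum over the pairs and apply Lemma 7 at each $\Theta_B$ with $\|B\|\le t$. The sum is at least $zp(p-1)(1/2-1/4)$. The maximal risk is thus at least $\rho^2d(p-1)/256$. Since $\rho^2d\ge c\min\{d/(m\ell^5),1/\ell\}$, the claim follows. ∎

### 4.2 A D-trace protocol attaining the bounds

Here $m=m(b)$, and constants may depend on $\kappa$. The statistical analysis follows the usual lasso argument, applied column by column. For graph recovery we use the debiasing step of Janková and van de Geer (2017).

> **Algorithm 2.** Fix a cheapest plan of size $m$.
>
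> 1. Clip every coordinate of the chosen observations to $[-C\sqrt\ell,C\sqrt\ell]$ and round it to a multiple of $e^{-\ell}$.
> 2. Proceed from the leaves to the root. On a link with $k_e\le p$, send the rounded observations. On a link with $k_e>p$, send their exact Gram matrix.
> 3. At the root, form the Gram matrix of all rounded observations and divide it by $m$ to obtain $\widetilde\Sigma$.
> 4. Solve (1) with $\widetilde\Sigma$ and $\lambda=C_0\sqrt{\ell/m}$, taking the minimizer of least norm, or $I$ if there is none. Project each column onto the Euclidean ball of radius $\kappa$. Then project in Frobenius norm onto the symmetric matrices with spectrum in $[1/\kappa,\kappa]$.

**Proof of the upper bounds in Theorem 6.** The counts $k_e$ do not decrease toward the root, so every node has what it needs for Step 2. Each transmitted number takes $O(\ell)$ bits. The cost is therefore at most $C\ell W(m)\le C\ell b$.

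Let $C_2$ be a large constant. If $m<C_2d\ell$, the estimate $I$ already satisfies (a). The assumptions of (b) exclude this case. We may thus assume $m\ge C_2d\ell$.

For suitable constants $C_0,C_1$, chosen before $C_2$, the following hold with probability at least $1-e^{-\ell}$:

$$\|\widetilde\Sigma\Theta-I\|_{\max}\le\lambda/2,\qquad\|\Theta\widetilde\Sigma\Theta-\Theta\|_{\max}\le\lambda/2,\tag{10}$$

$$\|v\|_2\le C_1\big((v^T\widetilde\Sigma v)^{1/2}+\lambda\|v\|_1\big)\quad\text{for all }v.\tag{11}$$

Indeed, without rounding, the entries in (10) are centered averages of products of two Gaussian variables with variances at most $\kappa$. So (F2) and a union bound apply, while (11) follows from (F4). Gaussian tails show that no coordinate is clipped, except with probability $e^{-2\ell}$. Rounding changes the entries in (10) by at most $Cp\sqrt\ell\,e^{-\ell}\le C\sqrt{\ell/m}$, and it changes $\|Xv\|_2/\sqrt m$ by at most $e^{-\ell}\|v\|_1$. Both changes are absorbed in the constants. We work on this event.

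The objective of (1) is $\sum_jq_j(\Omega_j)$, where $\Omega_j$ is column $j$ and
$$q_j(v)=\tfrac12v^T\widetilde\Sigma v-v_j+\lambda\sum_{i\ne j}|v_i|.$$
Put $\Gamma(v)=v^T\widetilde\Sigma v+\lambda\|v\|_1$. Column $\Theta_j$ has at most $d+1$ nonzero entries, including entry $j$. By (10) and then (11),

$$
\begin{aligned}
q_j(\Theta_j+v)-q_j(\Theta_j)&\ge\tfrac12v^T\widetilde\Sigma v+\tfrac\lambda2\|v\|_1-2\lambda\sqrt{d+1}\,\|v\|_2\\
&\ge\tfrac14\Gamma(v)-4C_1^2(d+1)\lambda^2,
\end{aligned}\tag{12}
$$

provided $C_2$ is large enough that $2C_1\lambda\sqrt{d+1}\le1/4$. In particular, every $q_j$ is coercive and (1) has a minimizer $\Omega$. Comparing it with $\Theta$ gives
$$\sum_j\Gamma(\Omega_j-\Theta_j)\le Cpd\lambda^2.$$

By (11), $\min\{\|v\|_2^2,4\kappa^2\}\le C\,\Gamma(v)$; consider separately the cases $\Gamma(v)\le1$ and $\Gamma(v)>1$. Since $\|\Theta_j\|_2\le\kappa$, the column projections leave a squared Frobenius error of at most $Cpd\lambda^2$. The last projection does not increase it. Outside our event the loss is at most $\kappa^2p$, and $e^{-\ell}\le1/m$. This proves (a).

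For (b), let each column of $\Omega$ minimize $q_j$ separately, and put $\Delta=\Omega-\Theta$. Now (12) gives $\Gamma(\Delta_j)\le Cd\lambda^2$ for every $j$. The matrix $T=\Omega+\Omega^T-\Omega^T\widetilde\Sigma\Omega$ satisfies
$$T-\Theta=(\Theta-\Theta\widetilde\Sigma\Theta)-\Delta^T(\widetilde\Sigma\Theta-I)-(\Theta\widetilde\Sigma-I)\Delta-\Delta^T\widetilde\Sigma\Delta.$$
By (10) and the Hölder and Cauchy–Schwarz inequalities, $\|T-\Theta\|_{\max}\le\lambda/2+Cd\lambda^2$. This is below $\beta/2$ when $m\ge C\ell\beta^{-2}$ and $d\beta\le1$. Thresholding $T$ at $\beta/2$ recovers the graph. ∎

**Remark 8** (A prescribed output node). The lower bounds also hold when the output node is prescribed. Keeping the $d+1$ largest entries of each column at most doubles the Frobenius error. After rounding, the estimate can therefore be forwarded to any node for $C\ell pd$ additional bits per link of a path. We do not claim that this additional cost is always necessary.

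## 5. Some further discussions

We first replace the total budget by a separate budget for each link. For $\varphi$ as in (2), let $\mathcal L(m)$ be the set of vectors that dominate, coordinatewise, a convex combination of the vectors $(\varphi(k_e))_e$ of plans of size $m$. For $\tau\ge0$, let $m(\tau)$ be the largest $m\le N$ with $\tau\in\mathcal L(m)$.

**Corollary 9.** *Theorem 6 remains true when $m(b)$ is replaced by $m(\tau)$, and the budgets $b$ and $C\ell b$ are replaced by bounds $\tau_e$ and $C\ell\tau_e$ on the expected number of bits on each link $e$. The upper bounds now use the common seed.*

**Proof.** For the upper bounds, draw a plan from the convex combination. For the lower bounds, if $m(\tau)=N$, use any prices. Otherwise $\tau$ lies outside the closed, convex, upward closed set $\mathcal L(m(\tau)+1)$. Separation gives prices $w\ge0$ with $\langle w,\tau\rangle<W(m(\tau)+1)$. There are finitely many plans, so a small perturbation makes all prices positive and preserves the inequality. Apply Theorem 6 with $b=\langle w,\tau\rangle$, for which $m(b)\le m(\tau)$. ∎

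Next, we evaluate $W$ on two standard networks.

**Proposition 10.** *Let $\varphi$ be given by (2), let all prices equal $1$, and let every node hold $n$ observations. Suppose that $2n\le m\le N$. On a star,*
$$W(m)\asymp pm\min\{1,p/n\}.$$
*On a cubic grid of dimension $D$, if $n\le p$,*
$$W(m)\asymp pm\,\big(\min\{m,p\}/n\big)^{1/D},$$
*with constants depending only on $D$.*

**Proof.** In any plan, at least $m/2$ observations lie outside the root. A node other than the root that contributes $k\le n$ of them pays at least $\varphi(k)\ge k\varphi(n)/n$ on its outgoing link. Thus $W(m)\ge m\varphi(n)/(2n)$ on both networks. On a star, using at most $\lceil m/n\rceil$ leaves attains this order.

On the grid, put $q=\min\{m,p\}$ and $r=(q/n)^{1/D}$. Divide a subcube of side $\lceil(m/n)^{1/D}\rceil$ into $O(m/q)$ cells of side at most $\lceil r\rceil$. Gathering $m$ observations within their cells costs $O(pmr)$. The cells can be joined by a tree with $O(rm/q)$ links, each costing at most $\varphi(m)=pq$. Lemma 2 gives the upper bound.

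Conversely, take any plan and a small constant $\varepsilon$. If $\varepsilon r<1$, the first paragraph suffices. Otherwise, the root and the links with $k_e>q$ form a connected subgraph, say with $L$ links. Covering a walk around it by balls shows that its $\varepsilon r$-neighborhood holds at most $C(\varepsilon^Dq+qL/r)$ observations. Choose $\varepsilon$ with $C\varepsilon^D\le1/4$. If half of the chosen observations lie in this neighborhood, then $L\ge cmr/q$, and these links cost at least $cpmr$. If not, half of the observations cross at least $\varepsilon r$ links with $k_e\le p$, and each pays $p$ per link. ∎

For example, on a star with $n\le p$, a budget of $pd$ bits per node gives an effective sample size of at most $C(n+Md)$, although $Mn$ observations are available. On a grid, in the range $2n\le m(b)<\min\{p,N\}$,
$$m(b)\asymp(b/p)^{D/(D+1)}\,n^{1/(D+1)}.$$
When also $d\le m(b)$, the risk decreases as $b^{-D/(D+1)}$ up to logarithmic factors, compared with $b^{-1}$ on a star.

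Finally, we apply Theorem 5 to a model with a different profile. Take $\varphi(k)=p$ for all $k\ge1$. Then $W(m)$ is $p$ times the price of the cheapest tree holding $m$ observations.

**Corollary 11.** *Let the observations be $\mathcal N(\theta,I_p)$, where $\theta\in[-1,1]^p$ has at most $s$ nonzero entries, $1\le s\le p$. With $m(b)$ defined by this profile, the minimax squared error on every network is at least $cs/(\ell^5m(b))$ at cost $b$, and at most $C\ell s/m(b)$ at cost $C\ell b$.*

**Proof.** Repeat Lemma 7 with the $2p$ alternatives $\theta\pm\rho e_i$. Now $\log L_\alpha=\pm\rho\sum_{t\le k}(X_{ti}-\theta_i)-k\rho^2/2$ and $\mathbb EL_\alpha^2=e^{k\rho^2}$. The clipped vector $(f_\alpha)$ is $C\rho\sqrt k$-Lipschitz without any projection. Since $\psi(k)=k/p$, the assumptions of Theorem 5 hold with $\gamma=C\rho^2$ and $N\xi\le1/10$. The average total variation is again at most $1/4$ for $\rho=\rho_0$.

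Take $\theta=\rho B$, where $B\in\{0,\pm1\}^p$ has $|B|\le s$ nonzero entries and weight $z^{|B|}$, with $z=s/(16p)$. Call $i$ open if $B_i=0$ and $|B|<s$. This has probability at least $3/4$. The pairing argument of Section 4.1 gives a risk of at least $(\rho^2/4)\,2pz\,(3/4-1/4)=\rho^2s/64$.

For the upper bound, send sums of clipped and rounded observations along a cheapest plan of size $m(b)$. With probability at least $1-e^{-\ell}$, every coordinate of their average has error at most $C\sqrt{\ell/m(b)}$. Threshold at this level and clip to $[-1,1]$. The risk is at most $C\ell s/m(b)+4pe^{-\ell}$, and $4pe^{-\ell}\le2/m(b)$. ∎

## 6. Conclusions

We have determined, up to logarithmic factors in risk and budget, the expected communication needed to estimate a well-conditioned sparse Gaussian precision matrix in Frobenius norm on any network, when the protocol chooses its output node. The choice between the thin data factor and the Gram matrix, which solvers for (1) make for computational reasons, is also nearly optimal for communication.

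We have not optimized the logarithmic factors. Three further questions remain open here: the dependence on $d$ in spectral norm, the optimal cost with a prescribed distant output node, and link budgets that must hold in every run.

## References

J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

J. Arroyo and E. Hou. Efficient distributed estimation of inverse covariance matrices. *IEEE Statistical Signal Processing Workshop*, 2016.

B. Awerbuch and Y. Azar. Buy-at-bulk network design. *FOCS*, 1997.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

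M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. *FOCS*, 2014.

A. Chattopadhyay and A. Rudra. The range of topological effects on communication. *ICALP*, 2015.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018. arXiv:1803.01420.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

A. Goel and D. Estrin. Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk. *Algorithmica*, 43, 2005.

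J. Janková and S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST*, 26, 2017.

Q. Li, B. Jiang, and D. Sun. MARS: A second-order reduction algorithm for high-dimensional sparse precision matrices estimation. arXiv:2106.13508, 2021.

W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. *Journal of Multivariate Analysis*, 135, 2015.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2010.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

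R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Xu and M. Raginsky. Information-theoretic lower bounds for distributed function computation. *IEEE Transactions on Information Theory*, 63, 2017.

T. Zhang and H. Zou. Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika*, 101, 2014.

Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.
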